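# A short proof of the martingale characterization in continuous-time q-learning under Tsallis entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Bo, Huang, Yu and Zhang (2024), which characterizes the value function, the q-function and the optimal policy of a Tsallis-regularized jump-diffusion control problem by a martingale condition. The q-function is identified by taking one right derivative along a sampled path. The value function and the optimality of the policy then follow from a single comparison inequality. The theorem as printed omits four conditions on which its proof relies, and we show by examples that it is false without any one of them. One of these concerns the support of the policy. We replace it by a weaker condition that is necessary and sufficient, and which policies with compact support can satisfy.

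**Keywords:** Continuous-time q-learning, Tsallis entropy, martingale characterization, jump-diffusion processes, compactly supported policies

## 1 Introduction

Q-learning (Watkins and Dayan 1992) ranks actions by their expected return. In continuous time, an action held for an instant changes the return only to first order, so the object to be learned is a rate (Baird 1994). Jia and Zhou (2023) call this rate the q-function. Working in the exploratory framework of Wang et al. (2020), they show that the q-function and the value function are determined by the martingale property of an observable process. Their erratum restates the result for actions sampled on a time grid, a scheme analyzed by Jia et al. (2025).

The characterization has since been carried to many models. Gao et al. (2024) treat jump-diffusions under Shannon entropy; Cheng et al. (2025) treat deterministic policies; Liu (2026) considers stochastic differential games; Meng et al. (2026) consider countable state spaces; and Asero et al. (2026) use backward SDEs to allow nonsmooth value functions when the diffusion coefficient is elliptic and uncontrolled. Bo et al. (2024), henceforth BHYZ, allow a controlled jump intensity and use the entropy of Tsallis (1988), under which optimal policies may have compact support. Their main result, Theorem 3.3 of that paper, is our subject.

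The proofs known to us for smooth value functions of diffusions and jump-diffusions follow Jia and Zhou (2023). Itô's formula first shows that the error in the q-function integrates to zero along each path. The error itself is then shown to vanish by contradiction. In BHYZ this takes a small neighborhood, a specially chosen grid, an exit time and Lebesgue's differentiation theorem. Next, the value function is identified through uniqueness for a linear equation. Finally, optimality is derived from a constrained maximization lemma, a policy improvement theorem and the HJB equation.

We keep the first step and shorten the rest in two ways.

- The sampled time-state-action path is right-continuous. The error along it is therefore the right derivative of its own integral, and it vanishes at *every* time. This replaces the argument by contradiction, and it shows exactly where the q-function is identified.
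- One inequality compares the candidate value function with the value of an arbitrary policy. Its equality case is policy evaluation, and a tangent line to the entropy turns it into optimality. No uniqueness theorem, policy improvement theorem or HJB equation is invoked.

No result of BHYZ is used. The one moment bound that we need is proved in a few lines.

The printed statement of BHYZ cannot be proved word for word, because it is false. Its proof uses that the policy has full support and that the true q-function is continuous. It also needs a growth bound on the candidate value function, and an integrability condition to pass from local to true martingales. The first point matters most under Tsallis entropy: Section 4.1 gives a suboptimal policy that satisfies every printed hypothesis for optimality. We prove all parts of the theorem with these four points repaired, and Remark 3.4 explains why each repair is forced.

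The tools are classical. The reduction to a local martingale of finite variation is due to Jia and Zhou (2023). The comparison inequality is the usual verification argument, and is a form of the performance-difference formula (Kakade and Langford 2002, Zhao et al. 2023). The tangent-line step restates the pointwise maximization in Lemma 2.7 of BHYZ. The moment bound is a Lyapunov argument in the manner of Khasminskii (2012). Our contribution is the shorter route, the exact condition on the policy, and the counterexamples.

Section 2 sets up the model. Section 3 proves the martingale characterization. Section 4 contains the counterexamples and is not needed for the proof. Section 5 concludes.

**Notations.** The action space is a Borel set $U\subseteq\mathbb R^d$, and $D:=[0,T)\times\mathbb R^n\times U$ carries the relative topology. For a function $h(t,x,u)$ and a policy $\mu$, we write
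$$\langle h\rangle_\mu(t,x):=\int_U h(t,x,u)\,\mu(u|t,x)\,du .$$
We put $a_+:=\max\{a,0\}$. The constant $C$ may change from line to line, and polynomial growth is always uniform in time.

## 2 Problem Formulation

### 2.1 Sampled and exploratory dynamics

Let $W$ be a Brownian motion and $N$ an independent Poisson random measure with intensity $ds\,\nu(dz)\,dr$. The coefficients $b,\sigma,\varphi$ and $\lambda\ge0$ are measurable. Of the assumptions of BHYZ we use only the following parts.

- **(A1)** $|b(t,x,u)|+|\sigma(t,x,u)|\le C(1+|x|+|u|)$.
- **(A2)** $\int|\varphi(t,x,u,z)|^k\lambda(t,x,u)\,\nu(dz)\le C_k(1+|x|^k+|u|^k)$ for every $k\ge1$.
- **(A3)** The rewards $f(t,x,u)$ and $g(x)$ are continuous and of polynomial growth.

Fix a temperature $\gamma>0$ and an index $p\ge1$. Put $l_p(z):=(1-z^{p-1})/(p-1)$ for $p>1$, and $l_1(z):=-\ln z$. A policy is a measurable family $\mu(\cdot|t,x)$ of probability densities on $U$. Let $\Pi$ be the admissible class of BHYZ, Definition 2.1. Our proof uses only that each $\mu\in\Pi$ satisfies
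$$\langle|u|^k\rangle_\mu\le C_k(1+|x|^k)\ \text{ for all }k\ge1,\qquad \langle l_p(\mu)\rangle_\mu\le C(1+|x|^m)\ \text{ for some }m. \tag{2.1}$$
Admissible policies are also continuous in $(t,x)$ in total variation. This is used only in Section 4.1.

Take $\mu\in\Pi$, a starting point $(t,x)$ with $t<T$, and a grid $t=s_0<\dots<s_K=T$. At time $s_i$ an action is drawn from $\mu(\cdot|s_i,X_{s_i})$ using independent randomness, and $u_s$ equals this action on $[s_i,s_{i+1})$. The state starts from $X_t=x$ and follows
$$dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s+\int\varphi(s,X_{s-},u_{s-},z)\mathbf 1_{\{r\le\lambda(s,X_{s-},u_{s-})\}}N(ds,dz,dr).$$
The filtration satisfies the usual conditions and contains the draws made so far. We call $Z_s:=(s,X_s,u_s)$, $s\in[t,T)$, a *sampled path* of $\mu$. It is right-continuous.

The *exploratory state* starts from $\tilde X_t=x$ and follows
$$d\tilde X_s=\langle b\rangle_\mu(s,\tilde X_s)\,ds+\langle\sigma\sigma^\top\rangle_\mu^{1/2}(s,\tilde X_s)\,dB_s+\int\varphi(s,\tilde X_{s-},u,z)\mathbf 1_{\{r\le\lambda(s,\tilde X_{s-},u)\}}\mathcal N(ds,dz,dr,du).$$
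Here $B$ is a Brownian motion, and the point process $\mathcal N$ has compensator $ds\,\nu(dz)\,dr\,\mu(u|s,\tilde X_{s-})\,du$. The value of $\mu$ and the optimal value are
$$J(t,x;\mu):=\mathbb E\Big[g(\tilde X_T)+\int_t^T\langle f+\gamma l_p(\mu)\rangle_\mu(s,\tilde X_s)\,ds\Big],\qquad V:=\sup_{\mu\in\Pi}J(\cdot\,;\mu).$$
Every argument started at $(t,x)$ involves only times in $[t,T]$, so it applies equally to policies given only on that interval.

The theorem is a statement about $X$ and $\tilde X$, which we take to be any càdlàg solutions on $[t,T]$. Their uniqueness is not used. Since the compensators are continuous in time, almost surely neither process jumps at $T$.

### 2.2 Itô's formula and a moment bound

Let $\mathcal V$ be the set of functions in $C^{1,2}([0,T)\times\mathbb R^n)\cap C([0,T]\times\mathbb R^n)$ of polynomial growth. No growth condition is placed on derivatives. For $v\in\mathcal V$, define on $D$
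$$\mathcal Lv:=v_t+b\cdot v_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top v_{xx})+\int\big(v(t,x+\varphi)-v(t,x)\big)\lambda\,\nu(dz).$$

For $(t,x)$ in a compact subset of $[0,T)\times\mathbb R^n$, we have $|v(t,x+y)-v(t,x)|\le C(|y|+|y|^k)$ for some $k\ge1$. By (A1) and (A2), the jump integral converges absolutely there, and each term of $\mathcal Lv$ is bounded by a polynomial in $|u|$. The jumps in Itô's formula can therefore be compensated, and
$$v(s,X_s)-\int_t^s\mathcal Lv(Z_l)\,dl\qquad\text{and}\qquad v(s,\tilde X_s)-\int_t^s\langle\mathcal Lv\rangle_\mu(l,\tilde X_l)\,dl \tag{2.2}$$
are local martingales. Throughout, this means that there are stopping times $\tau_j<T$, increasing to $T$, such that the stopped processes are martingales.

Besides Itô's formula and optional stopping, we use two textbook facts (Revuz and Yor 1999, Protter 2005).

- **(F1)** A continuous local martingale of finite variation is constant.
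- **(F2)** A nonnegative càdlàg local supermartingale $Y$ with initial mean $y<\infty$ satisfies $\mathbb P(\sup Y>a)\le y/a$. Integrating this bound gives $\mathbb E\sup\sqrt Y\le2\sqrt y$.

**Lemma 2.1.** *For every integer $k\ge1$,*
$$\mathbb E\sup_s\big(|X_s|^k+|u_s|^k\big)+\mathbb E\sup_s|\tilde X_s|^k\le C(1+|x|^k),$$
*where $C$ depends only on the model, $\mu$, $k$ and the number of grid cells.*

*Proof.* Let $\rho(x):=1+|x|^{2k}$. Since $|\rho(x+y)-\rho(x)|\le C(|x|^{2k-1}|y|+|y|^{2k})$, assumptions (A1) and (A2) give $\mathcal L\rho\le C(\rho+|u|^{2k})$. By (2.1), also $\langle\mathcal L\rho\rangle_\mu\le C\rho$. Hence, for large $c$, the processes
$$e^{-cs}\rho(\tilde X_s)\ \text{ on }[t,T],\qquad e^{-cs}\big(\rho(X_s)+|u_{s_i}|^{2k}\big)\ \text{ on }[s_i,s_{i+1}]$$
are nonnegative local supermartingales. Applying (F2) to the first gives the bound on $\tilde X$. Applying (F2) and (2.1) to the second gives
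$$\mathbb E\sup_{s\in[s_i,s_{i+1}]}\big(|X_s|^k+|u_{s_i}|^k\big)\le C\big(\mathbb E\rho(X_{s_i})\big)^{1/2}.$$
Induction on $i$, for all $k$ at once, completes the proof. ∎

## 3 The q-Function and Its Martingale Characterization

For $v\in\mathcal V$ put $q_v:=\mathcal Lv+f$. The *q-function* of a policy $\pi$ is $q_v$ with $v=J(\cdot\,;\pi)$, and the optimal q-function is $q_V$. In this notation, the linear equation for the value of $\pi$ is
$$\langle q_v+\gamma l_p(\pi)\rangle_\pi=0\ \text{ on }[0,T)\times\mathbb R^n,\qquad v(T,\cdot)=g. \tag{3.1}$$
We call $\pi$ *greedy* for a function $q$ if, for some normalizing function $\psi(t,x)$,
$$\pi=\Big(\frac{p-1}{p\gamma}\,(q+\psi)_+\Big)^{\frac1{p-1}}\quad(p>1),\qquad\qquad \pi=e^{(q+\psi)/\gamma}\quad(p=1). \tag{3.2}$$

**Definition 3.1.** A *candidate pair* consists of $\hat J\in\mathcal V$, with $q_{\hat J}$ continuous on $D$, and a continuous function $\hat q$ on $[0,T]\times\mathbb R^n\times U$. It satisfies the *martingale condition* under $\mu\in\Pi$ if, for every starting point and every grid,
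$$M_s:=\hat J(s,X_s)+\int_t^s(f-\hat q)(Z_l)\,dl$$
is a local martingale along the sampled path of $\mu$.

**Definition 3.2.** A policy is *exploring* if every nonempty open subset of $D$ is visited with positive probability by one of its sampled paths.

A policy with full support is exploring, as one sees from the initial point $Z_t=(t,x,u_t)$. A policy with compact support can be exploring too. For example, let $dX=dW$ and $U=\mathbb R$, and let $\mu(\cdot|t,x)$ be uniform on $[x-1,x+1]$. The path started at $(0,u)$ on the one-cell grid visits each neighborhood of any point $(s,y,u)$ with positive probability.

The first result says exactly what the martingale property detects.

**Proposition 3.1.** *Fix a candidate pair and a sampled path. Then $M$ is a local martingale if and only if, almost surely,*
$$\hat q(Z_s)=q_{\hat J}(Z_s)\quad\text{for all }s\in[t,T). \tag{3.3}$$
*In that case, $M$ is a true martingale on $[t,T]$ if and only if the variables $\int_t^\tau\hat q(Z_l)\,dl$, over stopping times $\tau\le T$, are uniformly integrable. This holds whenever $\hat q$ has polynomial growth.*

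*Proof.* By (2.2), $M$ is a local martingale plus $A_s:=\int_t^s(q_{\hat J}-\hat q)(Z_l)\,dl$. By (F1), $M$ is a local martingale if and only if $A\equiv0$. The integrand is right-continuous, so it is the right derivative of $A$ at every time. Thus $A\equiv0$ is equivalent to (3.3).

As $M$ does not jump at $T$, it is a true martingale if and only if the variables $M_\tau$ are uniformly integrable. By Lemma 2.1, the terms of $M$ containing $\hat J$ and $f$ have an integrable supremum. So does the remaining term when $\hat q$ has polynomial growth. ∎

The second result gives policy evaluation and optimality together.

**Lemma 3.2.** *Let $\pi\in\Pi$ and let $v\in\mathcal V$ solve (3.1). Then $v=J(\cdot\,;\pi)$. If $\pi$ is greedy for $q_v$, then also $v=V$.*

*Proof.* Let $\mu\in\Pi$ be any policy such that
$$\langle q_v+\gamma l_p(\mu)\rangle_\mu\le0. \tag{3.4}$$
With $R:=\langle f+\gamma l_p(\mu)\rangle_\mu$, this reads $R\le-\langle\mathcal Lv\rangle_\mu$. Stopping the second process in (2.2) gives
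$$v(t,x)\ \ge\ \mathbb E\Big[v(\tau_j,\tilde X_{\tau_j})+\int_t^{\tau_j}R(s,\tilde X_s)\,ds\Big]\ \xrightarrow[j\to\infty]{}\ J(t,x;\mu). \tag{3.5}$$
The limit follows by dominated convergence for $v$ and the positive part of $R$, using (2.1) and Lemma 2.1, and by monotone convergence for the negative part of $R$. For $\mu=\pi$ there is equality in (3.4), hence in (3.5). So $v=J(\cdot\,;\pi)$.

It remains to show that (3.4) holds for every $\mu$ when $\pi$ is greedy. Fix $(t,x)$ and consider the concave function $F(z):=\gamma z\,l_p(z)$, with $F(0)=0$. By (3.2),
$$F'(\pi)=\frac{\gamma}{p-1}-(q_v+\psi)_+\quad(p>1),\qquad F'(\pi)=-\gamma-(q_v+\psi)\quad(p=1).$$
In both cases there is a constant $c$, independent of $u$, such that $q_v+F'(\pi)\le c$, with equality wherever $\pi>0$. Bounding $F$ by its tangent line at $\pi$, we obtain
$$q_v\,\mu+F(\mu)\ \le\ q_v\,\pi+F(\pi)+c\,(\mu-\pi).$$
By (3.1), the right side integrates to zero over $U$. This proves (3.4). ∎

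We can now prove the main theorem.

**Theorem 3.3.** *Assume (A1)–(A3). Let $p\ge1$ and $\pi\in\Pi$, and let $(\hat J,\hat q)$ be a candidate pair with*
$$\hat J(T,\cdot)=g,\qquad\langle\hat q+\gamma l_p(\pi)\rangle_\pi=0. \tag{3.6}$$

*(i) Suppose $\pi$ is exploring. Then $\hat J$ is the value function of $\pi$, solving (3.1), and $\hat q$ is its q-function, if and only if the martingale condition holds under $\pi$.*

*(ii) If $\hat J$ and $\hat q$ are the value function and the q-function of $\pi$, then the martingale condition holds under every $\pi'\in\Pi$. The process $M$ is a true martingale exactly under the integrability condition of Proposition 3.1.*

*(iii) If the martingale condition holds under some exploring $\pi'\in\Pi$, then $\hat J$ and $\hat q$ are the value function and the q-function of $\pi$, and $\hat J$ solves (3.1).*

*Whenever $\hat J$ and $\hat q$ are the value function and the q-function of $\pi$, and $\pi$ is greedy for $\hat q$, the policy $\pi$ is optimal and $\hat J=V$.*

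*Proof.* In (ii) we have $\hat q=q_{\hat J}$, so Proposition 3.1 applies. In (iii), Proposition 3.1 shows that each sampled path of $\pi'$ almost surely avoids the open set $\{\hat q\ne q_{\hat J}\}$. This set is therefore empty. Once $\hat q=q_{\hat J}$, condition (3.6) is equation (3.1), so Lemma 3.2 gives both (iii) and the last assertion. Part (i) is the case $\pi'=\pi$ of (ii) and (iii). ∎

**Remark 3.4.** Theorem 3.3 of BHYZ differs from the statement above in four respects. Section 4 refutes the printed version on each count. The repairs are also forced by the conclusion, in the following sense.

1. BHYZ impose no condition on the policy that generates the data, although their proof uses full support. By Proposition 4.1, identification fails for *every* policy that is not exploring.
2. Continuity of $q_{\hat J}$ is asserted in their proof. It follows from the conclusion $q_{\hat J}=\hat q$.
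3. They do not assume that $\hat J$ has polynomial growth. By Lemma 2.1, this follows from the conclusion $\hat J=J(\cdot\,;\pi)$ whenever the entropy bound in (2.1) holds in absolute value, as Jia and Zhou (2023) require.
4. They speak only of true martingales. In (iii) we assume less, and in (ii) we give the necessary and sufficient condition.

The characterization of the optimal pair, Theorem 3.5 of BHYZ, follows in the same way.

**Corollary 3.5.** *Let $(\hat J,\hat q)$ be a candidate pair. Suppose that a policy $\pi^*\in\Pi$ is greedy for $\hat q$ and that (3.6) holds with $\pi=\pi^*$. If $(\hat J,\hat q)=(V,q_V)$, then $\pi^*$ is optimal and the martingale condition holds under every policy. Conversely, if that condition holds under one exploring policy, then $(\hat J,\hat q)=(V,q_V)$.*

*Proof.* In either case $\hat q=q_{\hat J}$, as above. Apply Proposition 3.1 and Lemma 3.2. ∎

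For $p>1$, the second condition in (3.6) reads $\int_U(\pi^*)^p\,du-\frac{p-1}{\gamma}\langle\hat q\rangle_{\pi^*}=1$. This is the normalization used by BHYZ.

A Tsallis policy need not be exploring. The next result records what its own data still determine.

**Corollary 3.6.** *Let a candidate pair satisfy (3.6) and the martingale condition under $\pi\in\Pi$, which need not be exploring. Then $\hat J=J(\cdot\,;\pi)$. For every $(t,x)$ with $t<T$, the equality $\hat q=q_{\hat J}$ holds for $\pi(\cdot|t,x)$-almost every action.*

*Suppose also that $p>1$, that $\pi$ is greedy for $\hat q$, that $U$ is convex, and that $q_{\hat J}$ is concave in $u$. Then $\pi$ is optimal.*

*Proof.* Taking $s=t$ in (3.3) gives the almost everywhere equality. So (3.6) implies (3.1), and Lemma 3.2 gives $\hat J=J(\cdot\,;\pi)$.

For the second part, fix $(t,x)$ and let $S:=\{u\in U:\hat q+\psi>0\}$. The set $U$ is convex and has positive measure, so each of its nonempty relatively open subsets has positive measure. By continuity, $q_{\hat J}=\hat q$ on the closure of $S$ in $U$.

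Let $u\in U\setminus S$, and follow the segment from a point of $S$ to $u$. The concave function $q_{\hat J}+\psi$ starts positive and vanishes where the segment first leaves $S$. It is therefore nonpositive at $u$. Hence $(q_{\hat J}+\psi)_+=(\hat q+\psi)_+$ on $U$. Thus $\pi$ is greedy for $q_{\hat J}$, and Lemma 3.2 applies. ∎

The concavity holds, for instance, when $b,\sigma,\varphi$ are affine in $u$, the intensity $\lambda$ does not depend on $u$, $f$ is concave in $u$, and $\hat J$ is concave in $x$.

## 4 Counterexamples and Necessity of the Conditions

In the examples, $n=d=1$, and coefficients and rewards that are not mentioned are zero. Each example satisfies all the hypotheses of BHYZ, including their Lipschitz and admissibility conditions. We often use that a uniform density on an interval of length one has zero entropy, because $l_p(1)=0$.

### 4.1 Policies that are not exploring

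**Proposition 4.1.** *Let the value function $J$ and the q-function $q$ of $\pi\in\Pi$ form a candidate pair satisfying (3.6). If $\pi'\in\Pi$ is not exploring, then there is a bounded continuous $h\not\equiv0$ such that $(J,q+h)$ satisfies (3.6) and produces the same processes $M$ under $\pi'$ as $(J,q)$.*

*Proof.* Let $O\subseteq D$ be a nonempty open set that each sampled path of $\pi'$ almost surely avoids. It suffices to find a bounded continuous $h\not\equiv0$ that vanishes outside $O$ and has $\langle h\rangle_\pi=0$.

Choose a bounded continuous $a\ge0$ on $[0,T]\times\mathbb R^n\times U$ with $\{a>0\}=O$. If $\langle a\rangle_\pi\equiv0$, take $h=a$. Otherwise, let $e(u)$ be the arctangent of the first coordinate of $u$, and take
$$h:=a\,\big(e\,\langle a\rangle_\pi-\langle ae\rangle_\pi\big).$$
Then $\langle h\rangle_\pi=0$, and $h$ is continuous because $\pi$ is continuous in total variation. At a point $(t,x)$ where $\langle a\rangle_\pi>0$, the set $\{u:a(t,x,u)>0\}$ has positive measure, so $e$ is not constant on it. Hence $h\not\equiv0$. ∎

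The optimality assertion can fail as well. Take $U=\mathbb R$, $p=2$, $\gamma=2/3$, and
$$\hat J=0,\qquad\hat q(u)=-u^2-\tfrac1{15},\qquad f(u)=\hat q(u)+6(u-1)_+ .$$
The greedy policy for $\hat q$ is $\pi(u)=\frac34(1-u^2)_+$, with $\psi=16/15$. We have $\langle\hat q\rangle_\pi=-\frac4{15}$ and $\gamma\langle l_2(\pi)\rangle_\pi=\frac23\big(1-\frac35\big)=\frac4{15}$, so (3.6) holds.

Since $f=\hat q$ on $[-1,1]$, we have $M\equiv0$ under $\pi$ for every starting point and grid. The printed theorem would conclude that $\pi$ is optimal and $V=0$. But the uniform policy on $[1,2]$ has value
$$\Big(-\frac73-\frac1{15}+3\Big)(T-t)=\frac35\,(T-t)>0 .$$

### 4.2 A discontinuous q-function

Take $U=[-\frac12,\frac12]$, $\pi\equiv1$, $g(x)=x$ and $b(t,x,u)=u\,\mathbf 1_{\{t=0\}}$. The state never moves. The pair $(\hat J,\hat q)=(x,0)$ satisfies (3.6) and makes $M$ constant. The true q-function equals $u$ at $t=0$, so it differs from $\hat q$.

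### 4.3 A candidate value function of fast growth

This example adapts the nonuniqueness construction of Tychonoff (1935). Take $U=[-\frac12,\frac12]$, $\pi\equiv1$, $\nu=\delta_1$ and $\varphi\equiv1$. Let $c$ be a Lipschitz function with $c=0$ on $(-\infty,-\frac12]$, $c=1$ on $[-\frac14,\frac14]$, and $c(x+1)=-c(x)$ for $x\ge-\frac12$. Put
$$\lambda(x,u):=8\,(u\,c(x))_+,\qquad\text{so that}\qquad\langle\lambda\rangle_\pi=|c| .$$
A jump reverses the sign of $c$. The state therefore jumps at most once in each grid cell, and $|X_s-x|\le K$.

Let $a(t):=e^{-1/(T-t)}$, with $a(T)=0$. Let $\chi\not\equiv0$ be a smooth function supported in $(-\frac14,\frac14)$. Define
$$\hat J(t,x):=e^t\sum_{j\ge0}(-1)^ja^{(j)}(t)\,\chi(x-j),\qquad\hat q:=\hat J_t+\lambda\,\big(\hat J(t,x+1)-\hat J(t,x)\big).$$
The sum is locally finite, so $\hat J$ is smooth, and $\hat J(T,\cdot)=0$.

If $|x-j|\le\frac14$ for some integer $j\ge0$, then $|c(x)|=1$, and differentiation gives $\hat J_t=\hat J(t,x)-\hat J(t,x+1)$. At every other $x$, both $\hat J(\cdot,x)$ and $c(x)\hat J(\cdot,x+1)$ vanish. Hence $\langle\hat q\rangle_\pi=0$, which gives (3.6).

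On every grid, $M$ is a bounded local martingale, and so a true martingale. Nevertheless $J(\cdot\,;\pi)=0\ne\hat J$, although $\pi$ has full support and all coefficients are continuous.

### 4.4 A true pair for which $M$ is not a martingale

Take $T=1$, $U=\mathbb R$ and $\sigma(t,u)=(t-u)_+$, and let $\pi(\cdot|t,x)$ be uniform on $[t,t+1]$. The exploratory state does not move. For bounded smooth $g$, the value function is therefore $g$ and the q-function is $\frac12\sigma^2g''$. This pair satisfies (3.6).

On the one-cell grid started at $(0,0)$, the action $u_0$ is uniform on $[0,1]$, and
$$X_s=\int_0^s(l-u_0)_+\,dW_l,\qquad M_s=g(0)+\int_0^sg'(X_l)\,dX_l .$$

Let $\theta(x):=\int_0^xe^{y^4}dy$, and suppose that $M$ is a martingale both for $g=\sin\theta$ and for $g=\cos\theta$. In both cases Doob's maximal inequality gives $\mathbb E\sup|M|^{1/2}<\infty$. The Burkholder–Davis–Gundy inequality for continuous local martingales (Revuz and Yor 1999, Theorem IV.4.1) then gives
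$$\mathbb E\,[M]_1^{1/4}\le C\,\mathbb E\sup|M-M_0|^{1/2}<\infty .$$
The two quadratic variations add up to $\int_0^1(s-u_0)_+^2e^{2X_s^4}ds$. By Jensen's inequality,
$$\mathbb E\int_0^1(s-u_0)_+^{1/2}\,e^{X_s^4/2}\,ds<\infty .$$
This is impossible, since $X_s$ is a nondegenerate Gaussian variable given $u_0$ whenever $u_0<s$. So $M$ is not a true martingale for at least one of the two rewards.

## 5 Conclusions

The martingale characterization under Tsallis entropy rests on two facts. The martingale condition forces $\hat q=\mathcal L\hat J+f$ at every point of every sampled path, and one comparison inequality then gives both policy evaluation and optimality. The same argument shows that a policy's data identify the whole q-function exactly when the policy is exploring. A Tsallis policy that is not exploring is still evaluated correctly from its own data. Certifying its optimality needs something more, such as an exploring behavior policy or concavity in the action.
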